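# Exact Equilibria for Patient Auditors of Adversaries with Unknown Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that audits an employee rarely knows what she gains from a violation or how she behaves when she errs. In the repeated audit game of Blocki, Christin, Datta and Sinha, each of these unknowns adds a constant to the error of an approximate subgame perfect equilibrium. We show how a sufficiently patient organization can remove this error. We assume a fixed workload, public randomness, and a strictly increasing cost of punishment. The employee knows her own type. Her benefit and discount factor lie in known compact subintervals of $(0,\infty)$ and $(0,1)$.

We construct a single audit strategy for all types. If the distribution of mistakes is constant over time and deterrence is cheaper than tolerating violations, this strategy and the employee's best response form an *exact* subgame perfect equilibrium. For a constant mistake distribution and all but countably many discount factors of the employee, its cost converges to the optimum of an organization that knows her type and can commit to any history-dependent strategy. If the distribution of mistakes changes arbitrarily, the error is at most a vanishing term plus the earlier mistake term multiplied by the drift of that distribution. In the worst case this drift term is tight within a factor of four.

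## 1 Introduction

Hospitals, banks and Web services give employees broad access to personal data and rely on audits to discourage misuse. Inspections and punishments are costly, so an organization wants to use no more of them than deterrence requires. How much is required depends on incentives that only the employee knows.

Blocki, Christin, Datta and Sinha [6] model this problem as a repeated game between a patient organization (the defender) and a less patient employee (the adversary). The adversary has a private benefit $I$ per violation, and with probability $\epsilon_{th}$ she acts by mistake according to an unknown distribution. Their main theorem gives a strategy profile from which the adversary gains nothing by deviating, while the defender gains at most

$$\Phi+\epsilon_{th}\,\ell_{\max}. \tag{1}$$

Here $\Phi$ is the cost of the defender's uncertainty about $I$, and $\ell_{\max}$ is the largest expected loss from one round of violations. Neither term vanishes as the defender becomes patient. A separate learning phase can reduce $\Phi$, but it lies outside the equilibrium, and the authors observe that a commitment to carry it out would not be credible. Later algorithms for learning against discounting agents have much better guarantees, but they also assume that the learner is bound to its algorithm [2, 16, 22].

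We ask whether learning and auditing can form one equilibrium, with no error and no commitment beyond the current round. We fix the adversary's workload, allow public coins, and assume that the cost of punishment is strictly increasing. The adversary knows her type, and her benefit and discount factor have known positive bounds. For a sufficiently patient defender, Theorem 1 replaces (1) by

$$\big[\Lambda\,\epsilon_{th}\ell_{\max}+o(1)-\min(\kappa,\Gamma)\big]_+ . \tag{2}$$

Here $\Lambda\in[0,1]$ measures how much the distribution of mistakes varies over time, $\kappa>0$ is a constant of the game, and $\Gamma\ge0$ is the amount saved by deterring the adversary. The $o(1)$ term vanishes with the defender's patience, uniformly over types. The term $\Phi$ no longer appears. If mistakes are stationary and deterrence saves anything at all, the error is eventually exactly zero.

We also strengthen the benchmark for cost. The analysis in [6] compares with the best single-round audit, which can cost much more than a history-dependent strategy. For stationary mistakes, and outside a countable set of adversary discount factors, our equilibrium approaches the cost of the best history-dependent commitment of a fully informed defender. No strategy does better in the limit.

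Our main tool makes a learning strategy self-enforcing (Section 4). After a deviation by the defender, the adversary is rewarded for violating, so the deviation cannot deter her cheaply. The reward only changes the date on which a small fine is waived. This matters to the impatient adversary and hardly at all to the defender, whatever the adversary's type. Section 5 supplies the learning strategy, and Section 6 gives consequences and lower bounds.

## 2 Overview

Suppose a hospital knows that a nurse gains between \$5.50 and \$6.50 from each improper access. To be safe, it audits as if she gained \$6.50. If she really gains \$5.50, a lighter audit would also deter her, so the hospital has a profitable deviation. This is the source of $\Phi$.

Now add a clause to the published policy. If the hospital departs from the policy, it spends a few cycles imposing only a token fine, which is waived in exactly one of those cycles. The more violations are detected in the cycle of the departure, the more likely the waiver is to come first rather than last. The nurse prefers an early waiver, so an unscheduled light audit does not deter her. A departure therefore either fails to deter or costs noticeably more than the best audit. The clause is never triggered in equilibrium.

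Two difficulties remain. The hospital must be willing to honor the clause, and it must be willing to continue learning when learning is temporarily expensive. We handle both by restarting the learner at random times and making the hospital wait a random time before it resumes after a departure.

## 3 Model

We use the base game of [6] with a fixed number $U\ge1$ of tasks per round. The proof of (1) also compares audits at a fixed number of tasks. We do not treat an adversary who chooses her workload.

**Actions.** In round $t=0,1,\dots$ the defender announces an audit $x=(P,\alpha)$, which binds it for that round only. The fine is $P\in[0,P_f]$, where $P_f>0$. The inspected fraction $\alpha$ lies in a finite set $\mathcal S\ni0$, the multiples of $1/U$ allowed by the budget. The adversary then intends $v\in\{0,\dots,U\}$ violations. The realized number $w$ equals $v$, except that with probability $\epsilon_{th}<1$ it is drawn from a distribution $D^t$ with mean $\bar D^t$.

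**Outcomes.** The public outcome is $\mathbf O=(\mathbf O_{int},\mathbf O_{ext})$. Inspection finds $\mathbf O_{int}\le w$ violations, according to a known law that depends on $(\alpha,w)$ and has mean $\nu(\alpha)w$, with $\nu(0)=0$. Each remaining violation is found externally, independently, with probability $p\in(0,1)$. Write

$$|\mathbf O|=\mathbf O_{int}+\mathbf O_{ext},\qquad d(\alpha)=\nu(\alpha)+p(1-\nu(\alpha)),\qquad q(x)=P\,d(\alpha).$$

**Utilities.** The adversary's expected utility in round $t$ is

$$\big((1-\epsilon_{th})v+\epsilon_{th}\bar D^t\big)\,(I-q(x)).$$

The defender pays $C(\alpha U)+e(P)+R(\mathbf O)\in[0,L]$ for inspection, punishment and detected violations. We assume that $e$ is strictly increasing. As in [6], the expected loss $\ell(\alpha,w)=\mathbb E[R(\mathbf O)\mid\alpha,w]$ is nonnegative and nondecreasing in $w$. Let $\ell_{\max}=\max_\alpha\ell(\alpha,U)$. The defender's expected cost is

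$$c_t(x,v)=C(\alpha U)+e(P)+(1-\epsilon_{th})\ell(\alpha,v)+\epsilon_{th}\mathbb E_{w\sim D^t}\ell(\alpha,w).$$

The defender discounts by $\delta<1$ and the adversary by $\beta$. The *average cost* is $(1-\delta)\sum_t\delta^t\,\mathbb E c_t$.

In [6], $R$ is a finite discounted sum and so depends on $\delta$. Our constants depend on $R$ only through $L$, so Theorem 1 covers that case. In limit statements one evaluates $R$ at $\delta=1$, which changes every cost by $O(1-\delta)$.

**Types.** A type is $(I,\beta,(D^t)_{t\ge0})$. The adversary knows her type. The defender knows all other parameters, and knows that

$$I\in[I_-,I_+]\subset(0,\infty),\qquad \beta\in[\beta_-,\beta_+]\subset(0,1).$$

The *drift* of a type is $\Lambda=\sup_{t,t'}\mathrm{TV}(D^t,D^{t'})$, where TV is total variation distance. A type with $\Lambda=0$ is *stationary*. We write it as $(I,\beta,D)$ and drop the index $t$. Constants in $O(\cdot)$ depend only on the known parameters, and not on $\delta$ or the type.

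**Strategies.** A public random number is drawn at the start of each round. Strategies are measurable functions of the public history. A *best response* to a defender strategy is optimal after every history consistent with that strategy. One exists by value iteration, since the adversary has finitely many actions and bounded discounted utilities.

## 4 Equilibrium

### 4.1 Equilibrium Concepts

We use the asymmetric equilibrium of [6], with current and future utilities measured on the same scale.

**Definition 1.** *A profile is an $(\epsilon,0)$-SPE for a given type if, after every history, no single-round deviation raises the adversary's expected discounted utility, and none lowers the defender's expected discounted total cost by more than $\epsilon$.*

The total cost is not normalized, so $\epsilon$ is in the same units as (1). A $(0,0)$-SPE is an ordinary subgame perfect equilibrium. Summing single-round gains shows that in an $(\epsilon,0)$-SPE no deviation of any length lowers the average cost by more than $\epsilon$. The defender's strategy may not depend on the type, but its deviations may.

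We use three benchmarks. The cost of *tolerating* violations is

$$N_t=\min_\alpha c_t((0,\alpha),U).$$

Given $\xi\in(0,I_-/2]$, call an audit *safe* if $|q(x)-I|\ge2\xi$. Its myopic response $v_x$ is $0$ if $q(x)>I$ and $U$ otherwise. Set

$$B_t=\inf_{x\text{ safe}}c_t(x,v_x),\qquad \Gamma=\inf_t\,(N_t-B_t).$$

Audits with $P=0$ are safe, so $\Gamma\ge0$.

Finally, take a stationary type, with any discount factor $\beta\in(0,1)$. Let $V^*_\delta$ be the infimum of the average cost over all defender strategies and all best responses to them, and let

$$V^*(I,\beta,D)=\liminf_{\delta\to1}V^*_\delta(I,\beta,D).$$

This benchmark gives the defender full information, full commitment and favorable tie-breaking. Repeating one audit shows that $V^*\le B\le N$.

### 4.2 Equilibrium in the Audit Game

Choose $P_1\in(0,P_f]$ with $pP_1<I_-$, and an integer $m\ge2$ with $\beta_+^{m-1}<1-\epsilon_{th}$. The *token audit* is $x_1=(P_1,0)$ and the *waiver* is $x_0=(0,0)$. Define

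$$\phi=e(P_1)-e(0),\qquad \Delta=pP_1\beta_-\big(1-\epsilon_{th}-\beta_+^{m-1}\big),$$

$$\kappa=\inf_{\Delta/2\le P\le P_f}\big(e(P)-e(P-\Delta/2)\big).$$

All three are positive. For $\kappa$, note that each interval of length $\Delta/2$ contains one of the finitely many intervals of a grid with spacing $\Delta/4$.

Given a defender strategy $\sigma_0$ and rates $0<\rho\le r\le1$, the strategy $\mathsf{Enforce}(\sigma_0,r,\rho)$ has three phases.

- **Epoch.** Play begins with an epoch, in which the defender runs $\sigma_0$ from its empty history. After each round, a new epoch starts with probability $r$.
- **Correction.** If the defender deviates in round $t$, in any phase, then rounds $t+1,\dots,t+m$ form a new correction. One of these rounds uses $x_0$ and the others use $x_1$. The waiver comes first with probability $|\mathbf O^t|/U$, and last otherwise.
- **Waiting.** After a correction, and after each waiting round, a new epoch starts with probability $\rho$. Otherwise the next round is a waiting round, which uses $x_1$.

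Our strategy $\sigma$ takes $\sigma_0$ to be Algorithm 1 of Section 5, with

$$\xi=(1-\delta)^{1/(3U+13)},\qquad r=\xi^{3U+11},\qquad \rho=\xi r .$$

For a stationary type write $V_\xi=V^*(I,(1-\xi)\beta,D)$.

**Theorem 1.** *There are constants $K$ and $\delta_0<1$ such that, for every $\delta\ge\delta_0$ and every type, the adversary has a strategy $\tau$ with the following properties.*

*(a) The profile $(\sigma,\tau)$ is an $(\epsilon,0)$-SPE with*
$$\epsilon=\big[\Lambda\epsilon_{th}\ell_{\max}+K\xi-\min(\kappa,\Gamma)\big]_+ .$$
*Its average cost exceeds that of repeating any safe audit by at most $K\xi$.*

*(b) If the type is stationary, the profile is also an $(\epsilon,0)$-SPE with*
$$\epsilon=\big[K\xi-\min(\kappa,N-V_\xi)\big]_+ ,$$
*and its average cost is at most $V_\xi+K\xi$.*

Lemma 2 below shows that $V^*$ is nonincreasing in $\beta$, so the limit $V^-=\lim_{b\uparrow\beta}V^*(I,b,D)$ exists.

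**Corollary 1.** *Fix a stationary type. If $V^-<N$, then $(\sigma,\tau)$ is an exact subgame perfect equilibrium for all $\delta$ close enough to 1. This holds in particular if some audit has $q(x)>I$ and $c(x,0)<N$. In all cases the average cost has limit superior at most $V^-$ as $\delta\to1$. For each $(I,D)$ and all but countably many $\beta$, it converges to $V^*(I,\beta,D)$.*

Since $K$ is uniform, one threshold on $\delta$ serves any set of stationary types on which $N-V_\xi$ stays bounded away from zero. On such a set the equilibrium holds under every prior.

The incentive part of the proof applies to any $\sigma_0$. Define the *saving* $s_t(x,v)=c_t(x_1,U)-c_t(x,v)$, and let $\gamma=\delta(1-r)$. For each $t$, fix a best response to $\sigma_0$ started in round $t$, computed with discount factor $\beta(1-r)$. Under that play, let

$$F(t)=\sum_{j\ge0}\gamma^j\,\mathbb E s_{t+j}.$$

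With the convention $\inf\emptyset=\infty$, put

$$Z_t=\inf\{c_t(x,0):(P-\Delta)d(\alpha)\ge I\},\qquad h_t=c_t(x_1,U)-\min(N_t,Z_t).$$

**Lemma 1.** *Suppose that $g>0$ and $(1-\gamma)F(t)\ge g$ for all $t$. Let $Q=g/(1-\delta+\delta\rho)$ and $g^*=\delta^m\rho Q$. Assume either that $Q\ge2L/r$, or that $r=1$ and $\sigma_0$ is a fixed audit. Then the adversary has a strategy against $\mathsf{Enforce}(\sigma_0,r,\rho)$ that uses the chosen best responses in epochs and is optimal after every history. Against it, a deviation in round $t$ gains the defender at most*

$$h_t-g^*+\max\{(1-\delta^m)\phi,\ \phi-g^*\}.$$

The proofs are in Appendix A. The idea is that a deviation saves at most $h_t$, but postpones the epochs by at least a round, and a round of an epoch is worth about $g$.

**Numeric application.** The convergence rate in Theorem 1 is slow, and we have not optimized it. Lemma 1 already applies at realistic discount factors. Consider the hospital example of [6], with $I\in[5.5,6.5]$ and $\beta=0.4$, for which the reported error is \$200. Applying $\mathsf{Enforce}$ to a fixed deterring audit gives error **zero** for every $\delta\ge0.999$ and every sequence of mistake distributions (Claim 1). With weekly audits, $\delta=0.999$ corresponds to about 5% annual interest.

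## 5 Learning the Best Commitment

A *plan* is a defender strategy together with a recommended number of violations after each history. We first turn a near-optimal commitment into a plan that nearby types strictly prefer to obey. We then choose among finitely many plans with a bandit algorithm.

Fix $0<\lambda\le\delta'<1$. Let $\sigma'$ be a defender strategy and $\tau'$ a best response of the stationary type $(I,\lambda\beta,D)$. Let $V$ be their average cost at discount factor $\delta'$. Define a probability distribution by

$$\pi_0=\frac{1-\delta'}{1-\lambda},\qquad \pi_k=\frac{(1-\delta')(\delta'-\lambda)(\delta')^{k-1}}{1-\lambda}\quad(k\ge1).$$

A *segment* uses public coins to draw $k\sim\pi$ and to simulate $k$ rounds of $(\sigma',\tau')$ with mistakes drawn from $D$. It then continues $\sigma'$ from the simulated history in the real game, recommending $\tau'$. After each real round it ends with probability $1-\lambda$.

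**Lemma 2.** *If the adversary obeys and has mistake distribution $D$, a segment has expected length $1/(1-\lambda)$ and expected undiscounted cost $V/(1-\lambda)$. Moreover, $V^*(I,\beta,D)$ is nonincreasing in $\beta$.*

Let $n=\lceil\xi^{-2}\rceil$. The *value* of an action is the adversary's discounted utility from taking it and continuing optimally.

**Lemma 3.** *There is a constant $a>0$ such that every stationary type has a plan with two properties. After every history, the value to that type of the recommended action exceeds the value of every other action by at least $a\xi$. Under obedience, the expected cost of the first $n$ rounds is at most $n(V_\xi+O(\xi))$.*

The plan follows each segment by one round that rewards obedience.

> **Algorithm 1.**
>
> 1. Partition the stationary types into $O(\xi^{-3(U+2)})$ cells of diameter at most $\xi^3$ in the metric $|I-I'|+|\beta-\beta'|+\|D-D'\|_1$.
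> 2. In each cell choose a type whose $V_\xi$ is within $\xi$ of the infimum over the cell, and list its plan from Lemma 3. Also list every fixed audit whose fine is a multiple of $\xi$. The list has $M=O(\xi^{-3U-6})$ entries. Give each weight 1.
> 3. For each block $b$ of $n$ rounds, draw an entry $i_b$ with probability $\omega_{b,i_b}$ proportional to its weight, and run it from its beginning.
> 4. Let $z_b$ be the realized cost of the block divided by $nL$. Multiply the weight of $i_b$ by $\exp(-\xi z_b/(M\omega_{b,i_b}))$.

Steps 3 and 4 are the Exp3 algorithm of Auer et al. [5], in its form for losses.

**Theorem 2.** *Let $\xi$ be small enough and $r\le\xi^3$. Suppose the defender is committed to Algorithm 1 from round $t_0$, and the adversary best responds with discount factor $\beta(1-r)$. For every $T$ and every safe $x$, the expected cost of the first $T$ rounds is at most*

$$\sum_{j<T}c_{t_0+j}(x,v_x)+O\big(\xi T+\xi^{-3U-10}\big).$$

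*If the type is stationary, it is also at most $TV_\xi+O(\xi T+\xi^{-3U-10})$.*

## 6 Predictions and Limits

**Employees whom no fixed audit deters.** The analysis of [6] predicts that such employees go unpunished. History-dependent audits can change this conclusion. In the hospital example with $I=11$ and stationary mistakes, every fixed audit costs at least \$5,820 per round. Occasionally rewarding a clean audit with an unaudited round gives $V^-\le\$3{,}345$ (Claim 2). By Corollary 1, a patient hospital does at least this well in the limit, in an exact equilibrium, without knowing $I$ or $D$.

**The role of the hypotheses.** Exactness can fail if the defender ignores history, if the adversary is myopic, or if she cannot be deterred. The drift term in (2) is also necessary in general.

**Proposition 1.** *The following hold for every $\delta$.*

*(i) There is a game with two stationary types, both cheaper to deter than to tolerate, in which every history-independent defender strategy has error at least 1 for one type. If $\beta=0$ in this game, no defender strategy has error zero for both types.*

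*(ii) For all $\epsilon_{th}\in(0,1)$ and $\Lambda\in(0,1]$, there is a game with known $I$ and $\beta$ and an adversary who cannot be deterred, in which every defender strategy has error at least $\Lambda\epsilon_{th}\ell_{\max}/4$ for some type of drift at most $\Lambda$. In this game no defender strategy has error zero for all stationary types.*

## 7 Related Work

**Auditing.** The game and the asymmetric equilibrium are from [6]; see also [7]. Later work computes optimal audit commitments in other models [8, 11]. The idea of deterring with future leniency when fines are capped is due to earlier work on enforcement, notably Harrington [17].

**Learning against discounting agents.** Amin et al. [2] study pricing against a strategic buyer. Haghtalab et al. [16] give a framework for Stackelberg games, and Zuo [22] obtains optimal regret for pricing with menus. Their rates are much faster than ours, but they compare with a single-round benchmark and assume commitment to the algorithm. Li and Lin [21] consider a dynamic benchmark in information design. Without commitment, repeated sales exhibit the ratchet effect [12, 18]. Our use of impatience to limit manipulation follows [2, 6, 16], and running a bandit algorithm over blocks follows Arora et al. [3].

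**Equilibria with unknown payoffs.** Our requirement that one defender strategy work for every type is an ex post condition. Such conditions are studied by Hörner and Lovo [19] and Fudenberg and Yamamoto [15], and under the name learning equilibrium in [4, 9]. The limit theorems in [15, 19] let all players become patient. Here the adversary's discount factor is fixed, private and possibly small. Celentani et al. [10] obtain dynamic commitment payoffs against a less patient opponent through reputation, which requires uncertainty about the patient player.

**Techniques from repeated games.** Restarting a punishment after each deviation is due to Abreu [1], and rewarding the punisher to Fudenberg and Maskin [14]. Moving the waiver uses the trade between unequally patient players studied by Lehrer and Pauzner [20]. Lemma 3 uses a full-rank argument as in Fudenberg, Levine and Maskin [13]. To our knowledge, these ideas have not previously been used to obtain an exact ex post equilibrium that learns the informed commitment optimum against an adversary of fixed, unknown patience.

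## 8 Conclusion

In the fixed-workload audit game with public randomness, a patient defender can learn and audit within one equilibrium. The equilibrium is exact when mistakes are stationary and deterrence is worthwhile. For stationary mistakes and all but countably many adversary discount factors, its limiting cost is the best possible.

The learning result is an existence theorem, since we give no efficient way to compute the plans. Faster convergence, adversaries who choose their workload, and collusion remain open.

## A Proofs

We use the following consequence of summation by parts. If a bounded sequence satisfies $\sum_{j<T}y_j\le AT+A'$ for all $T$, then for $0\le\gamma<1$,

$$(1-\gamma)\sum_{j\ge0}\gamma^jy_j\le A+(1-\gamma)A'. \tag{3}$$

**Reminder of Lemma 1.** *Under the stated hypotheses, the adversary never gains by deviating, and the defender gains at most $h_t-g^*+\max\{(1-\delta^m)\phi,\phi-g^*\}$.*

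*Proof.* **The adversary.** Suppose first that the prescribed audit has been announced. In an epoch she plays the chosen best response, which depends only on the epoch's starting time and its own history. Her actions affect only the current epoch, and this epoch survives each round with probability $1-r$. Her play is therefore optimal. In a correction or waiting round her action has no effect on the future. She intends $U$, which is optimal because $q\le pP_1<I$.

Now suppose the defender deviates to $x=(P,\alpha)$ in round $t$. Her action affects the future only through the position of the waiver. A waiver in round $j$ is worth $pP_1\bar w_j$ to her, where

$$\bar w_j=(1-\epsilon_{th})U+\epsilon_{th}\bar D^j\in[(1-\epsilon_{th})U,\ U].$$

Having it first rather than last is thus worth $U\Delta_t$, where

$$\Delta_t=pP_1\big(\beta\bar w_{t+1}-\beta^m\bar w_{t+m}\big)/U\ \ge\ \Delta.$$

Since $\mathbb E[\,|\mathbf O|\mid w]=d(\alpha)w$, her utility from intending $v$ is a constant plus

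$$(1-\epsilon_{th})\,v\,\big(I-(P-\Delta_t)d(\alpha)\big).$$

She intends $U$ if the last factor is positive, and $0$ otherwise. This completes a strategy from which no single-round deviation is profitable, so it is optimal after every history.

If she intends $U$, the deviating round costs at least $N_t$. If she intends $0$, then $(P-\Delta)d(\alpha)\ge I$, and it costs at least $Z_t$. Its saving is therefore at most $h_t$.

**Continuation savings.** Savings differ from negative costs by terms independent of play, so the defender maximizes discounted savings. In corrections and waiting rounds, a token audit saves $0$ and a waiver saves $\phi$. Always $|s_t|\le L$.

Define

$$Y(t)=r\sum_{j\ge0}\delta^jF(t+j),\qquad W(t)=F(t)+\delta Y(t+1),$$

and let $G$ be the bounded solution of

$$G(t)=\rho W(t)+(1-\rho)\delta G(t+1).$$

Then $W(t)$ is the expected discounted saving when an epoch starts in round $t$. Likewise, $G(t)$ is the expected discounted saving just before the coin of probability $\rho$ is tossed for round $t$.

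Since $Y(t)=rF(t)+\delta Y(t+1)$, the difference $H=Y-G$ satisfies

$$H(t)=(r-\rho)F(t)+(1-\rho)\delta H(t+1).$$

Iterating gives

$$H(t)\ge\frac{(r-\rho)g}{(1-\gamma)(1-\delta+\delta\rho)}.$$

Using $1-\gamma=1-\delta+\delta r$, we obtain

$$W(t)-\delta G(t+1)=F(t)+\delta H(t+1)\ge Q, \tag{4}$$

$$G(t)-\delta G(t+1)=\rho\big(W(t)-\delta G(t+1)\big)\ge\rho Q. \tag{5}$$

**The defender.** Put $X=\delta^{m+1}G(t+m+1)$. A deviation in round $t$ yields discounted savings at most $h_t+\phi+X$. We bound the savings from compliance in each phase.

- In the first round of a correction, the waiver has not yet been used. Compliance yields at least $\delta^{m-1}\phi+\delta^mG(t+m)$. By (5), this is at least $\delta^m\phi+g^*+X$.
- In a correction with $k<m$ rounds left, counting the current one, compliance yields at least $\delta^kG(t+k)$. Applying (5) a total of $m+1-k\ge2$ times shows that this is at least $2g^*+X$.
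- In a waiting round compliance yields $\delta G(t+1)$. This is the preceding bound with $k=1$.
- In an epoch, the rest of the epoch saves at least $-L/(1-\gamma)$, and later epochs save $\delta Y(t+1)$. Since $F(t)\le L/(1-\gamma)$ and $1-\gamma\ge r$, compliance yields at least $W(t)-2L/r$. If $r=1$ and $\sigma_0$ is a fixed audit, it yields exactly $W(t)$. Under either hypothesis, (4) shows that it yields at least $\delta G(t+1)\ge2g^*+X$.

Subtracting proves the bound. □

**Reminder of Lemma 2.** *An obeyed segment has expected length $1/(1-\lambda)$ and expected cost $V/(1-\lambda)$, and $V^*$ is nonincreasing in $\beta$.*

*Proof.* Round $j\ge0$ of a segment is reached with probability $\lambda^j$. Given $k$, it is distributed as round $k+j$ of $(\sigma',\tau')$. Induction on $t$ gives

$$\sum_{k\le t}\pi_k\lambda^{t-k}=\frac{(1-\delta')(\delta')^t}{1-\lambda}.$$

The formulas for length and cost follow.

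Now play independent segments one after another against type $(I,\beta,D)$. Her actions affect only the current segment, in which she effectively discounts by $\lambda\beta$. Obedience is thus a best response.

The segments begun in the first $T$ rounds have expected total length at most $T+1/(1-\lambda)$, because their lengths are geometric. Wald's identity, applied to both lengths and costs, bounds their expected cost by $V(T+1/(1-\lambda))$. Costs are nonnegative, so this also bounds the cost of the first $T$ rounds. By (3), $V^*(I,\beta,D)\le V$. We may choose $\delta'\ge\lambda$, $\sigma'$ and $\tau'$ so that $V$ is arbitrarily close to $V^*(I,\lambda\beta,D)$. □

**Reminder of Lemma 3.** *Every stationary type has a plan with obedience margin $a\xi$ whose first $n$ rounds cost at most $n(V_\xi+O(\xi))$.*

*Proof.* For each $\alpha$, consider the matrix $\Pr(|\mathbf O|=j\mid w)$ with $0\le j,w\le U$. It is triangular, and its diagonal entries are at least $p^w>0$. Hence there are functions $\chi_{\alpha,v}$ with

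$$\mathbb E\big[\chi_{\alpha,v}(|\mathbf O|)\mid w\big]=\mathbf 1\{w=v\}.$$

There are finitely many of them. Let $\eta=1/(2+2\max|\chi|)$.

Take $\lambda=1-\xi$, and choose $\delta'\ge\lambda$, $\sigma'$ and $\tau'$ with $V\le V_\xi+\xi$. The plan alternates independent segments with single *scoring rounds*. Suppose the last round of a segment had inspection level $\alpha$, recommendation $v^*$ and outcome $\mathbf O$. The scoring round uses $x_0$ with probability

$$f=\tfrac12+\eta\big(\chi_{\alpha,v^*}(|\mathbf O|)-\epsilon_{th}D(v^*)\big)\in[0,1],$$

and $x_1$ otherwise. It recommends $U$. If the adversary intended $v$ in the last round of the segment, then

$$\mathbb E f=\tfrac12+\eta(1-\epsilon_{th})\mathbf 1\{v=v^*\}.$$

In a scoring round her action does not affect the future, so obedience has margin at least $(1-\epsilon_{th})(I_--pP_1)$.

Consider a round of a segment. Let $u_j$, $v_j$ and $v_j^*$ be her utility, action and recommendation $j$ rounds later, if the segment lasts that long. Put $\bar w=(1-\epsilon_{th})U+\epsilon_{th}\bar D$. Up to a constant, her continuation utility is

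$$\sum_{j\ge0}(\lambda\beta)^j\,\mathbb E u_j\;+\;\xi\beta\,pP_1\bar w\,\eta(1-\epsilon_{th})\sum_{j\ge0}(\lambda\beta)^j\Pr(v_j=v_j^*).$$

Obedience maximizes the first sum, because $\tau'$ is a best response at discount factor $\lambda\beta$. It also maximizes every term of the second sum. Disobeying now therefore loses at least $\xi\beta_-pP_1U\eta(1-\epsilon_{th})^2$. Together with the margin in scoring rounds, this gives the constant $a$.

A segment with its scoring round has expected length $1/\xi+1$ and expected cost at most $V/\xi+L$. Applying Wald's identity as in Lemma 2, the first $n$ rounds cost at most

$$(V+L\xi)(n+1/\xi+1)\le n\big(V_\xi+O(\xi)\big).\qquad\square$$

**Reminder of Theorem 2.** *Algorithm 1 has regret $O(\xi T+\xi^{-3U-10})$ against each safe audit, and against $V_\xi$ for stationary types.*

*Proof.* **A comparison plan.** For each bound we choose an entry $i^*$ of the list that, if run forever, has an obedience margin of order $\xi$ for the true adversary.

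For a safe audit $x$, round its fine down to a multiple of $\xi$ and recommend $v_x$. This does not increase the cost and changes $q$ by at most $\xi$. The margin is at least $(1-\epsilon_{th})\xi$.

For a stationary type, take the plan of its cell. Compare the decision problems that this plan poses to the cell's chosen type and to the true adversary, who discounts by $\beta(1-r)$. Their stage utilities and discount factors differ by $O(\xi^3)$, as do their transition laws in total variation. Both Bellman operators are $\beta_+$-contractions with uniformly bounded fixed points. All action values therefore differ by $O(\xi^3)$. For small $\xi$, Lemma 3 leaves a margin of at least $a\xi/2$.

**Obedience within a block.** Suppose $i^*$ is drawn and $k$ rounds of the block remain. For those $k$ rounds, the adversary's actual problem agrees with the one in which $i^*$ runs forever. The action values in both problems are within $O(\beta_+^k)$ of those in the common $k$-round problem. Hence every best response obeys, except possibly in the last $O(\log(1/\xi))$ rounds of the block.

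In the stationary case, replacing the chosen type's mistake distribution by the true one changes the law of an obeyed block by at most $n\xi^3=O(\xi)$ in total variation. Also, the chosen type's $V_\xi$ exceeds the true type's by at most $\xi$.

In both cases we conclude the following. Conditional on any past and on drawing $i^*$, the expected cost of a block exceeds the benchmark for that block by at most $O(\xi n)$.

**Regret.** Put $\hat z_{b,i}=z_b\mathbf 1\{i_b=i\}/\omega_{b,i}$. We have $z_b\in[0,1]$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Block $b$ therefore multiplies the total weight by at most

$$\exp\Big(-\frac{\xi}{M}z_b+\frac{\xi^2}{2M^2\omega_{b,i_b}}\Big).$$

Comparing the total weight after $J$ blocks with the weight of $i^*$ gives

$$\sum_{b\le J}z_b\le\sum_{b\le J}\hat z_{b,i^*}+\frac{M\ln M}{\xi}+\frac{\xi}{2M}\sum_{b\le J}\frac1{\omega_{b,i_b}}.$$

Given the past, $1/\omega_{b,i_b}$ has mean $M$, and $\hat z_{b,i^*}$ has mean $\mathbb E[z_b\mid\text{past},\,i_b=i^*]$. Take expectations, multiply by $nL$, and set $J=\lfloor T/n\rfloor$. Allowing $nL$ for an incomplete block, the regret is

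$$O\big(\xi T+nM\ln M/\xi\big)=O\big(\xi T+\xi^{-3U-10}\big).\qquad\square$$

**Reminder of Theorem 1.** *For $\delta\ge\delta_0$, the error is at most $[\Lambda\epsilon_{th}\ell_{\max}+K\xi-\min(\kappa,\Gamma)]_+$, and the average cost is at most $K\xi$ above that of any safe audit. For stationary types, the error is at most $[K\xi-\min(\kappa,N-V_\xi)]_+$ and the average cost is at most $V_\xi+K\xi$.*

*Proof.* Take $\delta_0$ large enough that Theorem 2 applies, that $2\xi\le\min(I_-,p\Delta/2)$, and that the conditions on $\xi$ below hold. None of these conditions depends on the type. Let $\tau$ be the strategy constructed in Lemma 1.

**Cost.** We have $1-\delta=\xi\rho$ and $1-\gamma\le2r=2\xi^{3U+11}$. Theorem 2 and (3) give a constant $K_1$ such that, for every $t$ and every safe $x$,

$$(1-\gamma)F(t)\ge(1-\gamma)\sum_{j\ge0}\gamma^js_{t+j}(x,v_x)-K_1\xi. \tag{6}$$

For stationary types they also give

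$$(1-\gamma)F(t)\ge c(x_1,U)-V_\xi-K_1\xi. \tag{7}$$

The total discounted saving is $F(0)+r\sum_{t\ge1}\delta^tF(t)$. When we substitute (6) or (7), round $t$ receives weight

$$\gamma^t+r\sum_{k=1}^t\delta^k\gamma^{t-k}=\delta^t.$$

This proves both cost bounds.

**Applying Lemma 1.** Suppose $g\ge\phi-K_1\xi$ is a lower bound on $(1-\gamma)F(t)$ for all $t$. Necessarily $g\le L$. For small $\xi$ we have $g\ge\phi/2\ge4L\xi$, and so

$$Q=\frac{g}{\rho(\xi+\delta)}\ge\frac{g}{2\xi r}\ge\frac{2L}{r},\qquad g^*=\frac{\delta^mg}{\xi+\delta}\ge g-O(\xi).$$

Lemma 1 applies, and the maximum in its bound is $O(\xi)$. The adversary never gains by deviating, and the defender's gain in round $t$ is at most

$$h_t-g+O(\xi). \tag{8}$$

**The cost of a deviating round.** Suppose $x=(P,\alpha)$ satisfies $(P-\Delta)d(\alpha)\ge I$. Then $x'=(P-\Delta/2,\alpha)$ has $q(x')\ge I+p\Delta/2$, so it is safe and deters. Moreover $c_t(x,0)\ge c_t(x',0)+\kappa$. Hence $Z_t\ge B_t+\kappa$, and

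$$h_t\le c_t(x_1,U)-\min(N_t,\ B_t+\kappa). \tag{9}$$

**Part (a).** The saving $s_t(x,v)$ depends on $t$ only through $\epsilon_{th}\mathbb E_{D^t}\psi$, where $\psi(w)=\ell(0,w)-\ell(\alpha,w)$. For $w<w'$, the increment $\psi(w')-\psi(w)$ is a difference of two numbers in $[0,\ell_{\max}]$. Thus $\max\psi-\min\psi\le\ell_{\max}$, and

$$|s_t(x,v)-s_{t'}(x,v)|\le\Lambda\epsilon_{th}\ell_{\max}\quad\text{for all }t,t'.$$

Let $S_t=c_t(x_1,U)-B_t$. The waiver is safe and saves $\phi$ in every round, so (6) allows us to take

$$g=\max\Big\{\phi,\ \sup_tS_t-\Lambda\epsilon_{th}\ell_{\max}\Big\}-K_1\xi.$$

By (9), $h_t\le S_t-\min(\kappa,\Gamma)$. Substitution in (8) proves (a).

**Part (b).** By (7), we may take $g=c(x_1,U)-V_\xi-K_1\xi$. This is at least $\phi-K_1\xi$, because $V_\xi\le N\le c(x_0,U)$. Since $V_\xi\le B$, inequality (9) gives

$$h\le c(x_1,U)-V_\xi-\min(\kappa,N-V_\xi).$$

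Substitution in (8) proves (b). □

**Proof of Corollary 1.** As $\delta\to1$, we have $\xi\to0$ and $V_\xi\to V^-$. Theorem 1(b) gives the bound on the limit superior, and gives error zero for small $\xi$ whenever $V^-<N$. An audit with $q(x)>I$, repeated forever, deters at every adversary discount factor. Hence $V^-\le c(x,0)$ for such an audit.

A monotone function has at most countably many discontinuities, so $V^-=V^*$ for all other values of $\beta$. Since $\tau$ is a best response, the average cost is at least $V^*_\delta$. Its limit inferior is therefore at least $V^*$. □

**Proof of Proposition 1.** (i) Take $U=1$, $\mathcal S=\{0\}$, $p=1/2$ and $\epsilon_{th}=0$. Let $C(0)=0$, $e(P)=P$, $P_f=5$, $\ell(0,w)=6w$ and $I\in\{1,2\}$.

If the defender's strategy is history-independent, or if $\beta=0$, the adversary responds myopically after every history. No round then costs less than $2I$. A defender who repeats a fine just above $2I$ comes arbitrarily close to that cost.

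A round with $P\ge4$ costs at least $2I+2$ when $I=1$. A round with $P<4$ costs at least $2I+2$ when $I=2$. So for one of the types, round 0 has expected cost at least $2I+1$, which rules out error zero. For a history-independent strategy the same holds in every round, and the error is at least 1.

(ii) Take $U=1$, $\mathcal S=\{0,1\}$ and $e(P)=P$. Let internally detected violations be harmless, with $\ell(0,w)=w$ and $\ell(1,w)=0$, so that $\ell_{\max}=1$. Let $C(0)=0$ and $C(1)=1-\epsilon_{th}/2$. Choose $I$ with $(1-\epsilon_{th})I>P_f/(1-\beta)$. One intended violation is then worth more than all present and future fines, so the adversary always intends to violate.

Let $\bar D^t=(1\pm\Lambda)/2$. The cost of $(0,0)$ minus the cost of $(0,1)$ is $\pm\Lambda\epsilon_{th}/2$, and positive fines only add cost. Draw the signs independently and uniformly. The audit in round $t$ is independent of that round's sign, so its expected cost exceeds that of the better audit by at least $\Lambda\epsilon_{th}/4$. For some sequence of signs, deviating to the better audit in every round therefore lowers the average cost by at least this amount.

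If one sign is used for all rounds, the same argument applied to round 0 rules out error zero for one of the two stationary types. □

The last two claims use the hospital example of [6]. There $U=40$, $\epsilon_{th}=0.03$, $p=1/2$, $\beta=0.4$, $P_f=10$ and $e(P)=10P$. Each inspection costs 50, each detected violation costs 300, and $\nu(\alpha)=1.5\alpha-0.5\alpha^2$. All inspection levels are affordable.

**Claim 1.** *Let $\sigma_0$ be the fixed audit $(10,9/40)$, and take $P_1=10$ and $m=5$. For $\delta\ge0.999$, the strategy $\mathsf{Enforce}(\sigma_0,1,1)$ is part of a $(0,0)$-SPE for every $I\in[5.5,6.5]$ and every sequence $(D^t)$.*

*Proof.* Here $pP_1=5<5.5$, $\phi=100$ and $\Delta=2(0.97-0.4^4)=1.8888$. For $x=(P,j/40)$,

$$s_t(x,0)=5920-50j-10P-4.5\,\bar D^t\,\nu(j/40).$$

The audit $\sigma_0$ has $\nu=0.3121875$ and $q>6.56$. It deters every type, and we may take $g=5313$.

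Suppose $(P-\Delta)d(j/40)\ge5.5$. This is impossible for $j\le10$, where the left side is below 5.45. For $j=11$ it forces $P>9.89$, and for $j\ge12$ it forces $P>7.38$. In each feasible case $50j+10P>648$. Tolerating violations saves at most 100, so $h_t\le5272$.

Finally, $g^*=5313\,\delta^5>5286$ and $(1-\delta^5)\phi\le0.5$. The bound in Lemma 1 is negative. □

**Claim 2.** *For $I=11$ and any stationary $D$, every fixed audit costs at least 5820 per round, while $V^-\le3345$.*

*Proof.* Every audit has $q\le10<I$. Under a fixed audit the adversary therefore intends 40 violations, which costs at least $0.97\cdot40\cdot150=5820$.

Instead, use the full audit $(10,1)$, which detects every violation. After a full audit with no violation, play one round of $x_0$ with probability $1/3$, and then return to full audits. Recommend 0 under a full audit and 40 under $x_0$.

Let $A$ be the obedient adversary's continuation utility at $x_0$ minus that at a full audit. A full audit is clean with probability $z=0.97+0.03D(0)$. The two value equations give

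$$A=\frac{11(38.8+0.03\bar D)-0.03\bar D}{1+\beta z/3}>375.$$

Intending to violate under a full audit gains at most $0.97\cdot40$ and loses $0.97\,\beta A/3>0.97\cdot50$. Under $x_0$ her action does not affect the future. Obedience is therefore optimal, and remains so for slightly smaller $\beta$.

A full audit costs at most 2460, and a round of $x_0$ costs at most 6000. In the long run at most a quarter of the rounds use $x_0$. Hence

$$V^-\le\tfrac34\cdot2460+\tfrac14\cdot6000=3345.\qquad\square$$
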